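# Tight Limits on Accelerated Learning by Homotopic Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Ridge regression with regularizer $\mu$ can be warm-started from its solution at a larger regularizer $\nu$. Daneshmand, Hassani and Hofmann showed that this speeds up the transient phase of dual learning when eigenfeatures have bounded correlation with the response. We determine how far this idea can be taken. We allow any randomized algorithm to mix gradients with exact solves of regularized problems, choosing the regularizers $\nu_i$ and the right-hand sides adaptively. For polynomially decaying spectra, we find the optimal primal and dual suboptimality in the transient phase up to constant factors. The solves enter only through $\sum_i\nu_i^{-1/2}$. An explicit extrapolation of warm starts extracts their full value, and interleaving them with gradient steps gains only constants. The factor $\nu/\mu$ in the dual guarantee cannot be removed. The main tool is a lower bound for adaptive shifted solves with a Wishart matrix whose dimension is linear in the number of queries.

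## 1 Introduction

Strongly regularized problems are easier than weakly regularized ones, and many learning algorithms use the former to approach the latter. Continuation follows a regularization path. Proximal reductions [2, 3] solve a sequence of recentered problems. Daneshmand, Hassani and Hofmann [1] studied the simplest version, *homotopic initialization*, in which the exact solution at regularizer $\nu$ is the starting point at regularizer $\mu\ll\nu$. They identified a property of the data, $\tau$-bounded response correlation, under which primal gradient descent makes fast initial progress. With homotopic initialization they obtained a similar guarantee for the dual, larger by a factor of about $\nu/\mu$. It is natural to ask whether this factor is real, whether several warm starts are better than one, and whether a cleverer algorithm could compound the gains from warm starts and gradient steps.

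Known lower bounds for quadratics concern gradients, that is, matrix-vector products. The deterministic theory is classical [4], and Velikanov and Yarotsky [5] found the rate of conjugate gradients under power-law conditions. For randomized algorithms, Braverman, Hazan, Simchowitz and Woodworth [6] used Wishart matrices to obtain bounds in linear dimension that are tight up to logarithms. Liu et al. [7] adapted this approach to spectral decay. Dereziński, Epperly and Meyer [8] and Shamir [9] obtained the right dependence on condition number and accuracy in polynomial dimension. A solve at one fixed regularizer is a product with a transformed matrix, but this reduction is unavailable once different regularizers are mixed. For proximal steps of sizes $1/\nu_i$, the sum $\sum_i\nu_i^{-1/2}$ appears in Güler's upper bound [10]. Jang, Das Gupta and Ryu [11] proved a matching lower bound for deterministic methods with prescribed steps on general convex functions. That result leaves open whether one can do better on quadratics, where gradients are also available.

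This paper gives matching upper and lower bounds for $\tau$-bounded data, against all randomized algorithms that mix gradients and solves. The lower bound builds on the hidden Wishart matrix of [6] and has two new ingredients. First, we compute the posterior after adaptive solves. Each solve multiplies it by a determinant that pushes eigenvalues away from zero, and we show that small eigenvalues survive until $\sum_i\nu_i^{-1/2}$ is large. Second, we embed this small random matrix in a large $\tau$-bounded data set, so that failure on the small matrix costs as much as the whole unresolved tail of the spectrum.

## 2 Ridge Regression

### 2.1 Primal Formulation

Let $X\in\mathbb R^{n\times d}$ and $y\in\mathbb R^n$ with $\|y\|^2\le n$. Put $\Sigma=X^\top X/n$ and $b=X^\top y/n$. For $\mu>0$, the primal objective and the regularization path are
$$P(\beta)=\tfrac12\beta^\top(\Sigma+\mu I)\beta-b^\top\beta,\qquad \beta_\nu=(\Sigma+\nu I)^{-1}b .$$
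The minimum is $P^*=P(\beta_\mu)$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$, extended by zeros. Following [1], the data set is *$\tau$-bounded* if
$$\langle v,b\rangle^2\le\tau\lambda^2\quad\text{for every unit eigenvector $v$ of $\Sigma$ with eigenvalue }\lambda>0. \tag{1}$$

The bounds in [1] depend on the number of eigenvalues above a threshold. We therefore fix a positive sequence $(\Lambda_j)$ such that $j^a\Lambda_j$ is nonincreasing for some $a>1$. Let $\mathcal C$ be the class of all $\tau$-bounded data sets, of any size, with $\lambda_j\le\Lambda_j$ for all $j$. Write $r(\zeta)=|\{j:\Lambda_j\ge\zeta\}|$. For $j>r=r(\zeta)$ we have $\Lambda_j\le\zeta((r+1)/j)^a$. Hence
$$\sum_j\min\{\Lambda_j,\zeta\}\le\frac{2a}{a-1}\,\zeta\,r(\zeta)\qquad(0<\zeta\le\Lambda_1). \tag{2}$$

A *query* to a matrix $A\succeq0$ consists of a vector $v$ and a *level* $\nu\in(0,\infty]$. The answer is $(A+\nu I)^{-1}v$ if $\nu<\infty$, and $Av$ if $\nu=\infty$. A *$(t,B)$-algorithm* makes at most $t$ queries, whose levels satisfy
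$$\sum_i\nu_i^{-1/2}\le B$$
on every run. We call $B$ the *budget*. The algorithm may be randomized, and it may choose vectors, levels and output by arbitrary Borel rules.

A primal algorithm knows $b$, $\mu$ and $\mathcal C$, and it queries $\Sigma$. A gradient, a homotopic initialization $\beta_\nu$ and an exact proximal step each take one query. Our results are expressed through the *resolution*
$$\zeta(t,B)=\Big(\frac{t}{\sqrt{\Lambda_t}}+B\Big)^{-2}.$$

### 2.2 Analysis of Initialization

We begin with what can be achieved. Say that a function $F$ *resolves the scale* $\xi$ if $\lambda_j|F(\lambda_j+\mu)|\le\min\{\lambda_j,\xi\}$ for all $j$.

**Lemma 1.** *If $F$ resolves $\xi$ on a data set in $\mathcal C$, then $\beta^F=\beta_\mu-F(\Sigma+\mu I)\beta_\mu$ satisfies*
$$P(\beta^F)-P^*\le\frac\tau2\sum_j\min\{\Lambda_j,\xi\}.$$

*Proof.* In an eigenbasis $(v_j)$, the left side is $\frac12\sum_{\lambda_j>0}\langle v_j,b\rangle^2F(\lambda_j+\mu)^2/(\lambda_j+\mu)$. By (1) this is at most $\frac\tau2\sum_j\lambda_jF(\lambda_j+\mu)^2$. ∎

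Several warm starts can be combined with weights that do not depend on the data. Extrapolation along the ridge path is a known device [12]. The function below is a rational analogue of the Fejér kernel, built from classical Chebyshev rational functions [13].

**Lemma 2.** *Let $\nu_1,\dots,\nu_k>\mu$ be distinct. Put $w_i=(\nu_i-\mu)^{-1/2}$, $w=\sum_iw_i$ and*
$$c_i=\frac{w_i^2}{w^2}\prod_{l\ne i}\frac{w_i+w_l}{w_i-w_l}.$$
*Then $\sum_ic_i=1$, the function $F(z)=\sum_ic_i/(1+w_i^2z)$ resolves $(\sum_i\nu_i^{-1/2})^{-2}$, and $\beta^F=\sum_ic_i\beta_{\nu_i}$.*

*Proof.* Let $p(x)=\prod_l(1+\mathrm i\,w_lx)$ and consider
$$\tilde F(z)=\frac{\sin^2\big(\sum_l\arctan(w_l\sqrt z)\big)}{w^2z}=-\frac{\big(p(\sqrt z)-p(-\sqrt z)\big)^2}{4w^2z\prod_l(1+w_l^2z)} .$$
The second expression is a polynomial of degree less than $k$ divided by $\prod_l(1+w_l^2z)$. Evaluating $(1+w_i^2z)\tilde F(z)$ at $\sqrt z=\mathrm i/w_i$ gives $c_i$, so $\tilde F=F$. The first expression gives $F(0)=1$ and $0\le F(z)\le\min\{1,1/(w^2z)\}$ for $z>0$. Since $w\ge\sum_i\nu_i^{-1/2}$, the first two claims follow. The last holds because $1-F(\lambda+\mu)=\sum_ic_i(\lambda+\mu)/(\lambda+\nu_i)$. ∎

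For gradients we use the standard deflation argument [14].

**Lemma 3.** *For every data set in $\mathcal C$, some polynomial $F$ of degree at most $2t-2$ with $F(0)=1$ resolves $\Lambda_t/t^2$.*

*Proof.* Put $z_j=\lambda_j+\mu$ and
$$F(z)=\frac{\sin^2(t\phi)}{t^2\sin^2\phi}\prod_{j<t}\Big(1-\frac z{z_j}\Big),\qquad z=z_t\sin^2\phi .$$
The first factor is a polynomial of degree $t-1$ in $z$. We have $F(z_j)=0$ for $j<t$. For $j\ge t$ we have $0\le F(z_j)\le\min\{1,z_t/(t^2z_j)\}$ and $\lambda_jz_t/z_j\le\lambda_t$. ∎

With $2t$ gradient queries, conjugate gradients minimizes $P$ over a Krylov space that contains this $\beta^F$.

### 2.3 Optimal Primal Rate

No algorithm improves substantially on the better of these two methods.

**Theorem 4.** *There is an absolute constant $c>0$ such that the following hold for all integers $t\ge1$ and all $B\ge0$.*

*(i) Let $\zeta=\zeta(32t,B)$ and $\mu\le c\zeta$. For every primal $(t,B)$-algorithm there is a data set in $\mathcal C$ on which its output satisfies*
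$$\mathbb E\,P(\hat\beta)-P^*\ \ge\ c\,\min\{1,\ \tau\zeta\,r(\zeta)\}.$$

*(ii) Let $\zeta=\zeta(t,B)$. Take any distinct levels $\nu_i>\mu$ with $\sum_i\nu_i^{-1/2}=B$. A deterministic method that uses only the warm starts $\beta_{\nu_i}$, or only $2t$ gradients, achieves throughout $\mathcal C$*
$$P(\hat\beta)-P^*\ \le\ \frac{4a}{a-1}\min\{1,\ \tau\zeta\,r(\zeta)\}.$$

*Proof.* Part (i) is proved in the appendix. For (ii), one of Lemmas 2 and 3 resolves $\min\{B^{-2},\Lambda_t/t^2\}\le4\zeta$. Apply Lemma 1 and (2). If $\tau\zeta r(\zeta)>1$, output $0$, whose suboptimality is at most $1/2$. ∎

The condition $\mu\le c\zeta$ describes the transient phase, in which the algorithm has not yet resolved the scale of the regularizer. Some such condition is necessary, because the budget $\mu^{-1/2}$ buys the exact solution.

For $\Lambda_j=j^{-a}$, the optimal primal suboptimality in this phase is
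$$\Theta\Big(\min\big\{1,\ \tau\,(t^{1+a/2}+B)^{-2+2/a}\big\}\Big), \tag{3}$$
with constants depending only on $a$. Gradient descent with a constant step, as analyzed in [1, Lemma 5], resolves a scale of order $1/t$. The best possible scale without warm starts is of order $t^{-a-2}$, in agreement with the rate of conjugate gradients in [5].

## 3 Dual Ridge Regression

### 3.1 Dual Objective

Let $K=XX^\top/n$. The dual objective of [1] and its regularization path are
$$Q(\alpha)=\frac1{2n\mu}\alpha^\top(K+\mu I)\alpha-\frac1ny^\top\alpha,\qquad\alpha_\nu=\nu(K+\nu I)^{-1}y,$$
and $Q^*=Q(\alpha_\mu)$. A dual algorithm knows $y$, $\mu$ and $\mathcal C$, and it queries $K$. By the singular value decomposition, (1) is equivalent to
$$\langle u,y\rangle^2/n\le\tau\lambda\quad\text{for every unit eigenvector $u$ of $K$ with eigenvalue }\lambda>0. \tag{4}$$
This does not restrict the component of $y$ in $\ker K$. As observed in [1], that component is what makes the dual harder, and every $\alpha_\nu$ reproduces it exactly.

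**Lemma 5.** *If $F$ resolves $\xi$ on a data set in $\mathcal C$, then $\alpha^F=\alpha_\mu+F(K+\mu I)(y-\alpha_\mu)$ satisfies*
$$Q(\alpha^F)-Q^*\le\frac{\tau\xi}{2\mu}\sum_j\min\{\Lambda_j,\xi\}.$$
*For $F$ as in Lemma 2, $\alpha^F=\sum_ic_i\alpha_{\nu_i}$. For $F$ as in Lemma 3, $\alpha^F\in\operatorname{span}\{y,Ky,\dots,K^{2t-2}y\}$.*

*Proof.* We have $y-\alpha_\mu=K(K+\mu I)^{-1}y$, so the kernel contributes no error. By (4), the error is at most $\frac\tau{2\mu}\sum_j\lambda_j^2F(\lambda_j+\mu)^2$, which gives the bound. Moreover $\alpha^F=G(K+\mu I)y$ with $G(z)=F(z)+\mu(1-F(z))/z$. Substituting the two choices of $F$ gives the remaining claims. ∎

### 3.2 Optimal Dual Rate

**Theorem 6.** *There is an absolute constant $c>0$ such that the following hold for all integers $t\ge1$ and all $B\ge0$.*

*(i) Let $\zeta=\zeta(32t,B)$ and $\mu\le c\zeta$. For every dual $(t,B)$-algorithm there is a data set in $\mathcal C$ on which*
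$$\mathbb E\,Q(\hat\alpha)-Q^*\ \ge\ c\,\min\Big\{1,\ \frac\zeta\mu\,\tau\zeta\,r(\zeta)\Big\}.$$

*(ii) Let $\zeta=\zeta(t,B)$. Take any distinct levels $\nu_i>\mu$ with $\sum_i\nu_i^{-1/2}=B$. A deterministic method that uses only the warm starts $\alpha_{\nu_i}$, or only $2t$ gradients, achieves throughout $\mathcal C$*
$$Q(\hat\alpha)-Q^*\ \le\ \frac{16a}{a-1}\min\Big\{1,\ \frac\zeta\mu\,\tau\zeta\,r(\zeta)\Big\}.$$

*Proof.* Part (i) is proved in the appendix. Part (ii) follows as in Theorem 4, using Lemma 5 and $Q(0)-Q^*\le1/2$. ∎

For $\Lambda_j=j^{-a}$, the counterpart of (3) is
$$\Theta\Big(\min\Big\{1,\ \frac\tau\mu\,(t^{1+a/2}+B)^{-4+2/a}\Big\}\Big). \tag{5}$$

These results answer the questions of the introduction. First, suppose one warm start at level $\nu$ determines the resolution, so that $\zeta\asymp\nu$. Below the trivial bound, the optimal dual error then exceeds the optimal primal error by a factor of order $\nu/\mu$. The factor $(\nu-\mu)^2/(\nu\mu)$ in [1, Lemma 7] is thus inherent in the problem.

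Second, $k$ solves at levels of order $\nu$ contribute as much to the budget as one warm start at level $\nu/k^2$. Choosing levels adaptively, recentering the subproblems and randomizing change only the constants.

Third, the contributions of warm starts and gradients to $\zeta^{-1/2}$ add. A combination of the two is therefore no better, up to constants, than the stronger one alone.

By (5), a single warm start guarantees dual error $\epsilon$ at the level $\nu\asymp(\mu\epsilon/\tau)^{a/(2a-1)}$. As $a$ grows, the exponent tends to $1/2$, which is the exponent of the empirical choice $\nu=\sqrt\mu/4$ in [1].

The model has two limitations. It charges a coordinate step as a full query, so our bounds apply to coordinate descent but need not be sharp for it. It also does not offer separate products with $X$ and $X^\top$.

## 4 General Quadratic Objectives

Both lower bounds come from the following statement, which says that solves do not find a null vector cheaply.

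**Theorem 7.** *There is an absolute constant $M\ge1$ with the following property. Let $N\ge16$. Consider a randomized algorithm that makes at most $N/2-1$ queries to an $N\times N$ matrix $W\succeq0$, with budget $\sqrt N/15$, and outputs $v$. Then there is a singular $W\succeq0$ with*
$$\frac1{MN}I\preceq W+e_1e_1^\top\preceq MN\,I \tag{6}$$
*on which $v^\top Wv\ge v_1^2$ with probability at least $1/16000$.*

Condition (6) implies that $W$ has a null vector $u$ with
$$u_1=1,\qquad\|u\|^2\le MN. \tag{7}$$
So a vector with $u^\top Wu=0$ and $u_1=1$ exists, but the algorithm fails to approach it. This already has a consequence without any assumption on correlations.

**Corollary 8.** *Let $L,R>0$. For every $(t,B)$-algorithm that is given $b$ and queries $A$, there is a quadratic $f(x)=\frac12x^\top Ax-b^\top x$ on $\mathbb R^{16t}$, with $0\prec A\preceq LI$ and $\|A^{-1}b\|\le R$, such that*
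$$\mathbb E f(\hat x)-\min f\ \ge\ \frac{cR^2}{(t/\sqrt L+B)^2}$$
*for an absolute constant $c>0$.*

Thus Güler's rate $R^2/(\sum_i\sqrt{\eta_i})^2$ for proximal steps of sizes $\eta_i$ cannot be improved on quadratics. This holds even with randomization and adaptive step sizes, and in dimension linear in the number of steps.

## 5 Appendix

We first prove Theorem 7, then construct the hard data sets, and finally derive the lower bounds. Constants are not optimized.

### 5.1 Analysis of Solves with a Wishart Matrix

Let $\mathcal W(m,p)$ be the law of $G^\top G$, where $G$ is a $p\times m$ standard Gaussian matrix and $p\ge m$. We use the following standard facts.

- The density is proportional to $\det(W)^{(p-m-1)/2}e^{-\operatorname{tr}W/2}$ on $W\succ0$. In spectral coordinates, Lebesgue measure is proportional to $\prod_{j<l}|\lambda_j-\lambda_l|\,d\lambda$ times Haar measure [15].
- $1/(W^{-1})_{11}\sim\chi^2_{p-m+1}$, and $\mathbb EW^{-1}=I/(p-m-1)$ if $p\ge m+2$ [15].
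- $\mathbb E\|W\|^{1/2}\le\sqrt p+\sqrt m$ [16].
- If $p=m$, then $\Pr(\lambda_{\min}(W)\le\epsilon)\le\sqrt{m\epsilon}$ [17].

Write $s=1/\nu\in[0,\infty)$. We may take the answer to a query $(v,s)$ to be $W(I+sW)^{-1}v$. This is equivalent to the original answer, and it is continuous in $(W,v,s)$. The budget bounds $\sum_i\sqrt{s_i}$.

Linear queries restrict the prior density to an affine slice (see, e.g., [18]). A solve also reveals a slice, but the slice depends on the answer, and this produces a Jacobian.

**Lemma 9.** *Let $W\sim\mathcal W(N,N)$, with density $\rho$, and let a deterministic algorithm make $k<N$ queries. Its transcript can be enlarged so that it determines a $k$-dimensional subspace $V$ and the restriction $W|_V$. Given the enlarged transcript, $W$ has density proportional to*
$$\rho(W)\prod_{i\le k}\det(I+s_iW)$$
*on the affine space of symmetric matrices with this restriction.*

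*Proof.* We use induction on $k$. Let $(v,s)$ be the next query, and write vectors and matrices in blocks with respect to $V\oplus V^\perp$. Only $W_{22}$ is unknown. Put
$$H=I+sW_{22}-s^2W_{21}(I+sW_{11})^{-1}W_{12},\qquad \tilde v=v_2-sW_{21}(I+sW_{11})^{-1}v_1 .$$
The vector $x=(I+sW)^{-1}v$ has blocks $x_2=H^{-1}\tilde v$ and $x_1=(I+sW_{11})^{-1}(v_1-sW_{12}x_2)$, and the answer is $Wx$.

If $\tilde v=0$, the answer is already known. In that case we enlarge the transcript by querying a unit vector of $V^\perp$ with the same $s$. So assume $\tilde v\ne0$.

If $s=0$, the answer is equivalent to the linear function $W_{22}\tilde v$. Conditioning then restricts the density to a slice.

If $s>0$, then $H$ is an invertible affine function of $W_{22}$, and the answer $(v-x)/s$ is equivalent to $x_2$. The map $H\mapsto H^{-1}\tilde v$ has the affine fibers $\{H:Hx_2=\tilde v\}$ and the derivative $\Delta\mapsto-H^{-1}\Delta x_2$. The map $\Delta\mapsto\Delta x_2$ on symmetric matrices is onto, and its normal Jacobian $j(x_2)>0$ depends only on $x_2$. Hence $H\mapsto H^{-1}\tilde v$ has normal Jacobian $j(x_2)/\det H$. By the coarea formula, conditioning restricts the density to the fiber and multiplies it by $\det H$, up to normalization. Finally, $\det H=\det(I+sW)/\det(I+sW_{11})$, and the denominator is known.

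In both cases the new slice fixes $W$ on $V+\operatorname{span}\{(0,x_2)\}$ and imposes no other constraint. ∎

Let $S=W_{22}-W_{21}W_{11}^{-1}W_{12}$, a matrix of size $m=N-k$. Then $W=W_0+(0\oplus S)$ with a known $W_0\succeq0$, and $\det W=\det W_{11}\det S$. The posterior density of $S$ on $S\succ0$ is therefore proportional to
$$\det(S)^{-1/2}e^{-\operatorname{tr}S/2}\prod_i\det\big(I+s_i(W_0+0\oplus S)\big). \tag{8}$$
The product favors large eigenvalues. We control this effect with the loop equations of random matrix theory [19], that is, by integration by parts.

**Lemma 10.** *Let $m\ge8$, $W_0\succeq0$ and $\sum_i\sqrt{s_i}\le\sqrt m/10$. If $S$ has density (8), then*
$$\Pr(\lambda_{\min}(S)\le\epsilon)\ge\sqrt{m\epsilon}/1600\qquad(0<\epsilon\le1/m).$$

*Proof.* Write $S=O\operatorname{diag}(\lambda)O^\top$ with unordered eigenvalues $\lambda_j=\sigma_j^2$, and condition on $O$. The density of $\sigma\in(0,\infty)^m$ is proportional to
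$$\prod_{j<l}|\lambda_j-\lambda_l|\;e^{-\sum_j\lambda_j/2+\Psi(\lambda)}, \tag{9}$$
where $e^\Psi$ is the product in (8). Since $W_0\succeq0$, we have $(I+sW)^{-1}\preceq(I+s(0\oplus S))^{-1}$. Differentiating the log-determinants gives
$$0\le\frac{\partial\Psi}{\partial\lambda_j}\le\sum_i\frac{s_i}{1+s_i\lambda_j}. \tag{10}$$

*Step 1: an identity.* For $\eta>0$ define
$$q_j=\frac\eta{\lambda_j+\eta},\qquad Y=Y_\eta=\sum_jq_j,\qquad\Gamma=2\sum_j(1-q_j)\frac{\partial\Psi}{\partial\lambda_j}\ge0 .$$
The variable $Y_\eta$ is a soft count of the eigenvalues below $\eta$. Consider the vector field with components $\sigma_jq_j$. Its divergence is $\sum_j(2q_j^2-q_j)$. Along this field:

- the derivative of $\sum_{j<l}\log|\lambda_j-\lambda_l|$ is $2\sum_{j<l}q_jq_l=Y^2-\sum_jq_j^2$;
- the derivative of $-\sum_j\lambda_j/2+\Psi$ is $-\eta(m-Y)+\eta\Gamma$;
- the derivative of $Y$ is $-2\sum_jq_j^2(1-q_j)$.

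The density (9) is locally Lipschitz with Gaussian decay, and the $j$th component of the field vanishes at $\sigma_j=0$. Integrating $Y^\ell$ times the field by parts gives, for $\ell\in\{0,2\}$,
$$\mathbb E\Big[Y^\ell\Big(Y^2-\sum_jq_j(1-q_j)+\eta Y+\eta\Gamma-m\eta\Big)\Big]=2\ell\,\mathbb E\Big[Y^{\ell-1}\sum_jq_j^2(1-q_j)\Big]. \tag{11}$$

*Step 2: moments.* With $\ell=0$, (11) gives $\mathbb EY^2\le\mathbb EY+m\eta$. Hence
$$(\mathbb EY_\eta^2)^{1/2}\le1+\sqrt{m\eta}\qquad\text{for every }\eta>0. \tag{12}$$
By (10) and (12),
$$\mathbb E\Gamma\le2\sum_{i:s_i>0}s_i\,\mathbb EY_{1/s_i}\le2\sum_i\big(s_i+\sqrt{ms_i}\big)\le\frac m4 .$$
Now fix $\eta=1/m$. Using (11) with $\ell=0$ in the other direction,
$$\mathbb EY^2\ge1-\frac2m-\frac14\ge\frac12 .$$
With $\ell=2$ and $\sum_jq_j^2(1-q_j)\le Y/4$, we get $\mathbb EY^4\le\mathbb EY^3+2\mathbb EY^2$. By Hölder's inequality, $\mathbb EY^4\le16$.

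*Step 3: a small eigenvalue.* If $\lambda_{\min}>64/m$, then $Y_{1/m}\le Y_{64/m}/32$. By (12), this event contributes at most $81/1024<0.1$ to $\mathbb EY^2$. Its complement thus contributes at least $0.4$, and Cauchy–Schwarz gives
$$\Pr(\lambda_{\min}\le64/m)\ge0.4^2/16=1/100 .$$

*Step 4: a very small eigenvalue.* Condition also on which $\sigma_j$ is smallest and on all the others. Let $h$ be the conditional density of the smallest one. Decreasing that coordinate increases every factor of (9) that depends on it, except possibly $e^\Psi$. By (10), $\Psi$ varies by at most $(64/m)\sum_is_i\le0.64$ while the coordinate ranges over $[0,8/\sqrt m]$. Hence $h(\vartheta\sigma)\ge h(\sigma)/2$ for $0<\vartheta\le1$ and $\sigma\le8/\sqrt m$. With $\vartheta=\sqrt{m\epsilon}/8$,
$$\int_0^{\sqrt\epsilon}h=\vartheta\int_0^{8/\sqrt m}h(\vartheta\sigma)\,d\sigma\ge\frac\vartheta2\int_0^{8/\sqrt m}h .$$
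Averaging and applying Step 3 completes the proof. ∎

**Proof of Theorem 7.** Let $\mathcal W_0$ be the law of an $N\times N$ matrix with Haar eigenvectors, one zero eigenvalue, and remaining eigenvalues distributed as those of $\mathcal W(N-1,N+1)$. Under $\mathcal W(N,N)$, given $\lambda_{\min}=x$, the other eigenvalues have density proportional to
$$\prod_j\lambda_j^{-1/2}(\lambda_j-x)_+\,e^{-\lambda_j/2}\prod_{j<l}|\lambda_j-\lambda_l| .$$
By monotone convergence, $\mathcal W(N,N)$ conditioned on $\lambda_{\min}\le\epsilon$ converges weakly to $\mathcal W_0$ as $\epsilon\downarrow0$.

*Nearly singular matrices.* Fix a deterministic algorithm and let $E=\{v^\top Wv\ge v_1^2\}$. Append the query $Wv$, so that the transcript determines $E$, and pad with products to a fixed number $k\le N/2$ of queries.

Let $W\sim\mathcal W(N,N)$. Every $v$ satisfies $v^\top Wv\ge v_1^2/(W^{-1})_{11}$, so $\Pr(E)\ge\Pr(\chi_1^2\ge1)\ge0.3$. We have $m\ge N/2\ge8$ and $\sqrt N/15\le\sqrt m/10$. Also $\lambda_{\min}(W)\le\lambda_{\min}(S)$, because $S^{-1}$ is a diagonal block of $W^{-1}$. By Lemmas 9 and 10, for $\epsilon\le1/N$ the event $\lambda_{\min}(W)\le\epsilon$ has posterior probability at least $\sqrt{N\epsilon}/2400$, almost surely. Its prior probability is at most $\sqrt{N\epsilon}$. Bayes' rule gives
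$$\Pr\big(E\mid\lambda_{\min}(W)\le\epsilon\big)\ge0.3/2400=1/8000 .$$

*Singular matrices.* If the algorithm's rules are continuous, then $E$ is a closed subset of the positive semidefinite cone. The portmanteau theorem then gives $\mathcal W_0(E)\ge1/8000$.

For Borel rules, apply the theorems of Lusin and Tietze to each rule, under the law of the preceding answers when $W\sim\mathcal W_0$. This yields continuous rules that reproduce the original run outside an event of arbitrarily small probability. Clip each new $\sqrt{s_i}$ to the interval between $0$ and the remaining budget. Clipping preserves continuity and does not affect the reproduced runs. Hence $\mathcal W_0(E)\ge1/8000$ for Borel rules too. Conditioning on the random seed extends the bound to randomized algorithms.

*Condition (6).* Let $W\sim\mathcal W_0$, with unit null vector $\hat u$ and pseudoinverse $W^+$. Then
$$\mathbb E\operatorname{tr}W^+=N-1,\qquad\mathbb E(W^+)_{11}\le1,\qquad\mathbb E\|W\|^{1/2}\le2\sqrt N,$$
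and $\hat u$ is uniform on the sphere. So there is an absolute $M_0\ge1$ such that, with probability at least $1-1/16000$,
$$\|W\|\le M_0N,\qquad\|W^+\|\le M_0N,\qquad(W^+)_{11}\le M_0,\qquad N\hat u_1^2\ge1/M_0 .$$
On this event write any $x$ as $\gamma\hat u+w$ with $w\perp\hat u$. Then $\|w\|^2\le M_0N\,x^\top Wx$, $w_1^2\le M_0\,x^\top Wx$ and $\gamma^2\le M_0N(x_1-w_1)^2$. Therefore $\|x\|^2\le3M_0^2N(x^\top Wx+x_1^2)$, and (6) holds with $M=3M_0^2$.

The events $E$ and (6) occur together with probability at least $1/16000$. Averaging over $W$ gives the required matrix. ∎

### 5.2 Hard Data Sets with Bounded Correlation

Fix a singular $W\succeq0$ satisfying (6), a scale $\theta\ge\mu$ and an integer $D\ge2$. Put $\kappa=2MN\theta$. For $1\le j<D$ define
$$\phi_j=\frac{\pi j}{2D},\qquad\delta_j=\frac\theta{\sin\phi_j},\qquad g_j=\sqrt{\delta_j/D}\,\cos\phi_j .$$
Then $\theta<\delta_j\le\theta D/j$, and
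$$\sum_{j\ge1}\frac{g_j^2}{\delta_j}\le1,\qquad\sum_{j\ge1}\frac{g_j^2}{\delta_j-\theta}=\sum_{j\ge1}\frac{1+\sin\phi_j}D\le2 . \tag{13}$$
Set $\delta_0=0$. The primal and dual constructions differ in two parameters:
$$\text{primal: }\ \omega=1,\ g_0=2\sqrt\theta;\qquad\qquad\text{dual: }\ \omega=0,\ g_0=\sqrt\mu .$$
For $x=(x_0,\dots,x_{D-1},x')\in\mathbb R^D\oplus\mathbb R^{N-1}$, put $p=\sum_{j\ge0}g_jx_j$ and $Jx=(p,\sqrt\kappa\,x')\in\mathbb R^N$. Define the symmetric matrix $A$ by
$$x^\top Ax=\sum_j\delta_jx_j^2+\omega p^2+(Jx)^\top W(Jx). \tag{14}$$
The linear term of the objective will be a multiple of the coordinate vector $e_0$. The next lemma shows that $e_0$ is spread thinly over the eigenvectors with positive eigenvalue, for every admissible $W$.

**Lemma 11.** *In the primal case $A\succeq\theta I$. In both cases, every unit eigenvector $x$ of $A$ with eigenvalue $\lambda>0$ satisfies*
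$$\lambda\ge\theta\qquad\text{and}\qquad x_0^2\le\frac{20g_0^2\lambda}{\theta^2D}.$$

*Proof.* By (6), $(Jx)^\top W(Jx)\ge\max\{0,\,2\theta\|x'\|^2-p^2\}\ge\theta\|x'\|^2-p^2/2$. Let $U=\sum_{j\ge1}(\delta_j-\theta)x_j^2$. For every $x$,
$$x^\top(A-\theta I)x\ge U+(\omega-\tfrac12)p^2-\theta x_0^2,\qquad(p-g_0x_0)^2\le2U,$$
where the second inequality follows from Cauchy–Schwarz and (13).

In the primal case $4\theta x_0^2=g_0^2x_0^2\le2p^2+4U$, so $A\succeq\theta I$. In the dual case the form $A-\theta I$ is nonnegative on the hyperplane $x_0=0$, so at most one eigenvalue lies below $\theta$. Write the null vector in (7) as $u=(1,u')$. Then $(1,0,\dots,0,g_0u'/\sqrt\kappa)$ is a null vector of $A$, so that eigenvalue is $0$.

Now let $Ax=\lambda x$ with $\|x\|=1$ and $\lambda\ge\theta$. The first $D$ equations read $(\lambda-\delta_j)x_j=\varrho g_j$ for a common scalar $\varrho$. If $\varrho=0$, then $x_0=0$. Otherwise $\lambda$ differs from every $\delta_j$, and $\varrho=\lambda x_0/g_0$. Write $\theta/\lambda=\sin\phi$ with $\phi\in(0,\pi/2]$. Then
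$$1\ge\sum_{j\ge1}x_j^2=\frac{x_0^2}{g_0^2}\cdot\frac\theta D\sum_{j\ge1}\frac{\cos^2\phi_j\,\sin\phi_j}{(\sin\phi-\sin\phi_j)^2}. \tag{15}$$
Let $h=\pi/(2D)$ and choose $1\le j<D$ with $|\phi-\phi_j|\le h$. Since $h\le\phi_j\le\pi/2-h$, the sine and cosine on $[\phi_j-h,\phi_j+h]$ are at most twice their values at $\phi_j$. Hence $\sin\phi_j\ge\theta/(2\lambda)$ and $|\sin\phi-\sin\phi_j|\le2h\cos\phi_j$. Keeping only this term in (15) gives $1\ge x_0^2\theta^2D/(2\pi^2g_0^2\lambda)$, and $2\pi^2<20$. ∎

We now choose the parameters. Given $t$ and $B$, let
$$N=16t,\qquad\zeta=\zeta(2N,B),\qquad r=r(\zeta),\qquad D=r-N+1,\qquad\theta=\frac\zeta{1800M^2}. \tag{16}$$
Since $\Lambda_{2N}\ge4N^2\zeta$, we have $r\ge2N$ and $D\ge r/2$. The matrix $A$ has size $r$.

**Lemma 12.** *With the parameters (16), $\lambda_j(A)\le\Lambda_j$ for all $j\le r$.*

*Proof.* Since $j\Lambda_j$ is nonincreasing,
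$$\Lambda_j\ge r\zeta/j\quad(j\le r),\qquad\Lambda_j\ge4N^2\zeta\quad(j\le2N). \tag{17}$$
Let $g=(g_0,\dots,g_{D-1})$. By (6),
$$A\preceq\big(\operatorname{diag}(\delta)+MN\,gg^\top\big)\oplus2M^2N^2\theta\,I_{N-1}.$$
We have $\|g\|^2\le4\theta+\theta\sum_{1\le j<D}1/j\le6\theta\sqrt D$. The top eigenvalue of the first block is thus at most $\theta D+6M\theta N\sqrt D\le4M\theta(N^2+D)$. By interlacing, its $(i+1)$th eigenvalue is at most $\delta_i\le\theta D/i$. Consequently
$$\lambda_j(A)\le\begin{cases}4M^2\theta(N^2+D),&j=1,\\ \max\{2M^2N^2\theta,\ 2\theta D/j\},&2\le j\le2N,\\ \theta D/(j-N)\le2\theta D/j,&j>2N.\end{cases}$$
Each bound is at most $\Lambda_j$ by (16) and (17). ∎

It remains to show that queries to $A$ are no stronger than queries to $W$.

**Lemma 13.** *Let $A=A_0+J^\top WJ$, where $W\succeq0$ is unknown and $A_0\succeq0$ and $J$ are known. Suppose that for each $\nu>0$ there is a scalar $c_\nu$ with*
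$$J(A_0+\nu I)^{-1}J^\top=(\kappa/\nu)I+c_\nu e_1e_1^\top.$$
*Then a $(t,B)$-algorithm querying $A$ can be simulated by a $(2t,2\sqrt\kappa B)$-algorithm querying $W$.*

*Proof.* A product with $A$ takes one product with $W$. For a solve $x=(A+\nu I)^{-1}v$, put $s=\kappa/\nu$, $q=WJx$ and $h=J(A_0+\nu I)^{-1}v$. Then $x=(A_0+\nu I)^{-1}(v-J^\top q)$, so it suffices to find $q$. Applying $J$ gives $(I+sW)Jx=h-c_\nu q_1e_1$. With $W_s=W(I+sW)^{-1}$, this yields
$$q=W_sh-c_\nu q_1W_se_1 .$$
Two queries at level $\nu/\kappa$ provide $W_sh$ and $W_se_1$. We have $c_\nu\ge-s$ and $0\le s(W_s)_{11}<1$, so $1+c_\nu(W_s)_{11}>0$. The first coordinate of the last display therefore determines $q_1$, and hence $q$. ∎

The matrix (14) has this form, with $A_0=(\operatorname{diag}(\delta)+\omega gg^\top)\oplus0$.

### 5.3 Proofs of the Lower Bounds

**Proof of Theorems 4(i) and 6(i).** Use the parameters (16). Taking $c\le1/(1800M^2)$ ensures $\mu\le\theta$. For a number $h$ that does not depend on $W$, consider
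$$f(x)=\tfrac12x^\top(A+\mu I)x-hx_0,$$
and let $\hat x$ be the output of a $(t,B)$-algorithm querying $A$. Simulate it by Lemma 13 and output $v=J\hat x$. The simulation makes at most $2t\le N/2-1$ queries. Since $\zeta B^2\le1$, its budget is $2\sqrt{2MN\theta}\,B\le\sqrt N/15$. By Theorem 7, there is a singular $W$ satisfying (6) for which
$$(J\hat x)^\top W(J\hat x)\ge(J\hat x)_1^2 \tag{18}$$
with probability at least $1/16000$.

*The gap.* For $k\ge0$ define
$$\Phi(k)=\min_{x_0,\dots,x_{D-1}}\ \frac12\Big[\sum_{j\ge0}(\delta_j+\mu)x_j^2+kp^2\Big]-hx_0 .$$
Let $\gamma=\sum_{j\ge1}g_j^2/(\delta_j+\mu)$, so that $\gamma\le1$ by (13). Minimizing first over $x_1,\dots,x_{D-1}$ gives
$$\Phi(k)=-\frac{h^2}{2(\mu+g_0^2\psi(k))},\qquad\psi(k)=\frac k{1+k\gamma}.$$

On the event (18), formula (14) gives $f(\hat x)\ge\Phi(\omega+1)$. On the other hand, the choice $x'=pu'/\sqrt\kappa$ makes $Jx=pu$ a null vector of $W$. By (7), it satisfies $\mu\|x'\|^2\le\mu p^2/(2\theta)\le p^2/2$. Thus $\min f\le\Phi(\omega+\frac12)$.

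In both the primal and the dual case, $\mu\le g_0^2$, $\psi(\omega+1)\le2$ and $\psi(\omega+1)-\psi(\omega+\frac12)\ge1/15$. So on the event (18),
$$f(\hat x)-\min f\ \ge\ \frac{h^2}2\cdot\frac{g_0^2/15}{(3g_0^2)^2}=\frac{h^2}{270\,g_0^2}. \tag{19}$$

We now realize $f$ by a data set. Take $n=d=r$ and $X=\sqrt n\,A^{1/2}$, so that $\Sigma=K=A$. Lemma 12 gives the required eigenvalue bounds.

*Primal data.* Let $h^2=\theta\min\{1,\tau\theta D/80\}$ and $y=\sqrt n\,hA^{-1/2}e_0$. Then $b=he_0$ does not depend on $W$, and $\|y\|^2/n\le h^2/\theta\le1$. By Lemma 11, a unit eigenvector $x$ with eigenvalue $\lambda$ satisfies
$$\langle x,b\rangle^2\le\frac{80h^2\lambda}{\theta D}\le\tau\theta\lambda\le\tau\lambda^2 .$$
So the data set lies in $\mathcal C$. Since $P=f$, (19) gives
$$P(\hat\beta)-P^*\ge\frac1{1080}\min\Big\{1,\frac{\tau\theta D}{80}\Big\}.$$

*Dual data.* Let $\sigma^2=\min\{1,\tau\theta^2D/(20\mu)\}$ and $y=\sqrt n\,\sigma e_0$. Then $y$ does not depend on $W$, and $\|y\|^2\le n$. By Lemma 11, a unit eigenvector $x$ with eigenvalue $\lambda>0$ satisfies $\langle x,y\rangle^2/n=\sigma^2x_0^2\le\tau\lambda$. By (4), the data set lies in $\mathcal C$. We have $Q(\sqrt n\,x)=f(x)/\mu$ with $h=\mu\sigma$, so (19) gives
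$$Q(\hat\alpha)-Q^*\ge\frac1{270}\min\Big\{1,\frac{\tau\theta^2D}{20\mu}\Big\}.$$

Each bound holds with probability at least $1/16000$. Since $D\ge r(\zeta)/2$ and $\theta=\zeta/(1800M^2)$, both claims follow. ∎

The hard data sets can also meet the conventions of [1], namely centered data, unit response variance and $n\gg d$. Embed the sample space by a fixed isometry into the zero-sum vectors of a larger space, and rescale. Then add to $y$ a zero-sum vector of suitable length orthogonal to the image. The primal problem is unchanged, and the dual problem gains only a known, separate block.

**Proof of Corollary 8.** Let $N=16t$, $\zeta=(t/\sqrt L+B)^{-2}$ and $\kappa=N\zeta/(900M)$. Take
$$A=\kappa(W+e_1e_1^\top),\qquad b=he_1,\qquad h^2=\frac{\kappa^2R^2}{MN}.$$
Lemma 13 applies with $J=\sqrt\kappa\,I$ and $A_0=\kappa e_1e_1^\top$, and $2\sqrt\kappa B\le\sqrt N/15$. Choose $W$ by Theorem 7, applied to the output $\hat x$.

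By (6), $0\prec A\preceq\kappa MN\,I\preceq LI$. By (7), the minimizer $hu/\kappa$ has norm at most $R$, and its value is $-h^2/(2\kappa)$. With probability at least $1/16000$ we have $\hat x^\top W\hat x\ge\hat x_1^2$, and then $f(\hat x)\ge\kappa\hat x_1^2-h\hat x_1\ge-h^2/(4\kappa)$. On this event the suboptimality is at least $h^2/(4\kappa)=R^2\zeta/(3600M^2)$. ∎
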